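\documentclass{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{{}^{o}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{The filtering equations without moment conditions on the sensor function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

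\begin{abstract}
Derivations of the equations of nonlinear filtering usually rest on a moment
condition on the sensor function, on the martingale property of a Girsanov
exponential, or on both. We show that neither is needed when the observation is
the integral of a sensor process plus a standard Brownian motion, which may be
correlated with the signal. For bounded test functions with bounded image under
the generator, the Zakai equation holds if the sensor process is almost surely
locally square integrable in time. The Kushner--Stratonovich equation holds if
it is locally integrable, and square integrable on some interval to the right of
each stopping time of the observation. The law of the observation may then be
singular with respect to Wiener measure. For deterministic bounds on the sensor
process this one-sided condition is necessary as well as sufficient. The
equations take their classical form if the sensor function is integrable under
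the conditional distribution. Otherwise its conditional mean is replaced by a
localised limit, which can differ from the principal value. The applications
include linear systems driven by arbitrary L\'{e}vy noise.
\end{abstract}

\section{Introduction}

In nonlinear filtering a signal process $X$ is hidden from view, and what is
recorded is an observation process
\begin{equation}
Y_{t}=\int_{0}^{t}H_{s}\dd s+W_{t},\qquad H_{s}=h(X_{s},Y_{s}),  \label{obs}
\end{equation}
in which the Brownian motion $W$ may also drive the signal. We call $h$ the
sensor function, $H$ the sensor process, and the time integral of $|H|^{2}$ its
energy. The conditional distribution $\pi_{t}$ of the current state given the
past of $Y$ is described by the Kushner--Stratonovich equation and, after a
change of normalisation, by the Zakai equation. This paper concerns the
hypotheses on $H$ under which the two equations are true. We first recall those
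that have been used so far.

The equations go back to Stratonovich \cite{strat}, Kushner \cite{kush} and
Zakai \cite{zakai}; accounts of the theory are given in \cite{bc,ls}. Fujisaki,
Kallianpur and Kunita \cite{fkk} obtained the normalised equation, with
correlated noise, for sensor processes of finite mean energy:
\begin{equation}
\E\int_{0}^{t}|H_{s}|^{2}\dd s<\infty ,\qquad t\geq 0.  \label{mean}
\end{equation}
Two ingredients of their ``innovations'' method are known to need less. The
innovation is a Brownian motion if $\E\int_{0}^{t}|H_{s}|\dd s<\infty$, and it
represents the martingales of the observation filtration if, in addition,
$\pi(h)$ has almost surely finite energy. For these questions see Kailath
\cite{kai}, Meyer \cite{meyer}, Liptser and Shiryaev \cite{ls}, and Pontier,
Stricker and Szpirglas \cite{pss}.

The ``change of measure'' method of Kallianpur and Striebel \cite{ks} requires
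\begin{equation*}
Z_{t}=\exp \Big(-\int_{0}^{t}H_{s}^{\top}\dd W_{s}
-\frac{1}{2}\int_{0}^{t}|H_{s}|^{2}\dd s\Big)
\end{equation*}
to be a martingale. Cass, Clark and Crisan \cite{ccc}, whose paper is our
starting point, used it to prove both equations for solutions of a general
martingale problem, assuming (\ref{mean}) and
\begin{equation}
\E\int_{0}^{t}Z_{s}|H_{s}|^{2}\dd s<\infty ,\qquad t\geq 0.  \label{transf}
\end{equation}
Germ and Gy\"{o}ngy \cite{gg} and Crisan and Pardoux \cite{cp} treat more
general observation noises, and keep the martingale property of the density as a
hypothesis. Xiong, Xu and Yang \cite{xxy} obtain it up to observable stopping
times, for coefficients of linear growth, independent noises and a square
integrable initial state.

Two further papers are close to ours. Kouritzin and Long \cite{kl} derived both
equations without (\ref{mean}); their results apply to linear sensors and
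signals with $\alpha$-stable components when $\alpha >1$. Kardaras and Ruf
\cite[Section 3]{kr}, in work on filtration shrinkage, assume what in our
setting is the pathwise condition
\begin{equation}
\int_{0}^{t}|H_{s}|^{2}\dd s<\infty \quad \text{a.s.},\qquad t\geq 0.
\label{path}
\end{equation}
They note that $Y$ then has a drift of finite energy in its own filtration, and
they identify this drift with $\pi(h)$ provided that
\begin{equation}
\pi_{t}(|h|)<\infty \quad \text{for almost every }(t,\omega ).  \label{first}
\end{equation}
They also show by an example that (\ref{first}) can fail. When it does, the
classical filtering equations cannot be written down.

In this paper we remove both (\ref{mean}) and (\ref{transf}) from the theorems
of \cite{ccc}. For the normalised equation we also weaken (\ref{path}), which is
a standing assumption there. We consider bounded test functions $\varphi$ in a
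class that contains those of \cite{ccc} (Definition \ref{test}), and prove the
following.

\begin{enumerate}
\item If the paths of $H$ are locally integrable, the conditional means of
$\varphi h$, localised by stopping times of the \emph{unobserved} filtration,
converge to a limit $\pi^{\ast}(\varphi h)$ that does not depend on the
localisation. It equals $\pi(\varphi h)$ wherever the latter exists (Corollary
\ref{star}). We write the filtering equations with this limit, so that under
(\ref{first}) they are the classical ones.

\item The Kushner--Stratonovich equation holds if, in addition, $H$ has finite
energy on some interval to the right of each stopping time of $Y$ (Theorem
\ref{thmKS}). This covers every right-continuous, locally integrable $H$, and
allows the law of $Y$ to be singular with respect to Wiener measure. The Zakai
equation holds under (\ref{path}) alone (Theorem \ref{thmZ}).

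\item For a deterministic, locally integrable $g$, the Kushner--Stratonovich
equation holds in all models with $|H_{t}|\leq g(t)$ if and only if $g$ is
square integrable on some interval to the right of each point (Theorem
\ref{thmsharp}).
\end{enumerate}

We also give a test for (\ref{first}) that involves no moments. It yields the
classical equations for linear systems with any L\'{e}vy signal noise and any
initial law, and so for stable noise of every index. Uniqueness of solutions of
the equations is not considered.

The proof has two parts. Stopping times of the unobserved filtration cannot be
taken outside a conditional expectation, so we kill the test process at such a
time instead, and estimate the error through the quadratic variation of its
projection. This identifies the coefficients. We then prove a martingale
representation theorem by changing the measure over successive intervals of
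bounded energy. These intervals may accumulate many times before a finite
horizon, and the argument is an induction over the countable ordinals.

\section{The Filtering Framework}

We work on a filtered probability space $(\Omega ,\F,(\F_{t})_{t\geq 0},\PP)$
under the usual conditions. It carries a standard $m$-dimensional
$\F_{t}$-Brownian motion $W$ and an adapted c\`{a}dl\`{a}g process
$\bar{X}=(X,Y)$ in $\mathbb{S}\times \R^{m}$, where $\mathbb{S}$ is a complete
separable metric space. The function
$h:\mathbb{S}\times \R^{m}\rightarrow \R^{m}$ is Borel and (\ref{obs}) holds.
Our only standing assumption on $H=h(\bar{X})$ is the one that gives (\ref{obs})
a meaning:
\begin{equation}
\int_{0}^{t}|H_{s}|\dd s<\infty \quad \text{a.s.},\qquad t\geq 0.  \label{L1}
\end{equation}

Let $\mathcal{N}$ be the class of null sets, and put
\begin{equation*}
\Y_{t}=\bigcap_{\varepsilon >0}\big(\sigma (Y_{s},\ s\leq t+\varepsilon )\vee
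\mathcal{N}\big),\qquad \Y=\bigvee_{t\geq 0}\Y_{t}.
\end{equation*}
We write $\op u$ for the $\Y_{t}$-optional projection of a process $u$. There is
a $\Y_{t}$-optional process $\pi$ of probability measures on
$\mathbb{S}\times \R^{m}$ such that $\pi(f)=\op(f(\bar{X}))$ for every
nonnegative Borel $f$; see \cite{yor} or \cite[Chapter 2]{bc}. The abbreviation
``a.e.'' refers to $\mathrm{d}t\otimes \mathrm{d}\PP$. We say that
$u^{n}\rightarrow u$ \emph{locally} if
$\int_{0}^{t}|u_{s}^{n}-u_{s}|\dd s\rightarrow 0$ in probability for every $t$.
Standard facts on projections and semimartingales are taken from \cite{dm,js}.

\begin{definition}
\label{test}A bounded Borel function $\varphi$ on $\mathbb{S}\times \R^{m}$
belongs to $\D$ if there are Borel functions $A\varphi$ and
$B\varphi =(B^{j}\varphi )_{j=1}^{m}$, locally integrable along almost every
path of $\bar{X}$, such that
\begin{equation*}
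M_{t}^{\varphi}=\varphi (\bar{X}_{t})-\varphi (\bar{X}_{0})
-\int_{0}^{t}A\varphi (\bar{X}_{s})\dd s
\end{equation*}
is a c\`{a}dl\`{a}g $\F_{t}$-local martingale,
$[M^{\varphi},W^{j}]_{t}=\int_{0}^{t}B^{j}\varphi (\bar{X}_{s})\dd s$, and
\begin{equation}
\int_{0}^{t}\pi_{s}(|A\varphi |)\dd s<\infty \quad \text{a.s.},\qquad t\geq 0.
\label{Aint}
\end{equation}
\end{definition}

Condition (\ref{Aint}) says that the drift term of the filtering equation
converges absolutely. It is automatic in \cite{ccc}, where $A\varphi$ is
bounded. Our $B^{j}\varphi$ is the function written
$B^{j}\varphi +\partial \varphi /\partial y_{j}$ there.\footnote{If
$M^{\varphi}$ is a martingale whose paths are not known to be c\`{a}dl\`{a}g,
the proofs apply to the c\`{a}dl\`{a}g modification of $\varphi (\bar{X})$, and
the equations hold almost surely for each fixed $t$.} The constant $\mathbf{1}$
is in $\D$, with $A\mathbf{1}=0$ and $B\mathbf{1}=0$.

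\begin{definition}
\label{right}A measurable process $u$ has \emph{finite energy to the right} if,
for every $\Y_{t}$-stopping time $S$, almost surely on $\{S<\infty \}$ there is
an $\varepsilon =\varepsilon (\omega )>0$ such that
$\int_{S}^{S+\varepsilon}|u_{s}|^{2}\dd s<\infty$.
\end{definition}

The process $H$ has this property if it satisfies (\ref{path}), and also if its
paths are right-continuous. For example, let $X_{t}>0$ be the time remaining
until the next point of a renewal process and let $h(x)=x^{-3/4}$ for $x>0$.
Then (\ref{L1}) holds and $H$ is right-continuous, but infinite energy is spent
before each renewal.

\subsection{Preliminary Results}

In this subsection only (\ref{L1}) is assumed. By Stricker's theorem
\cite{stricker}, a semimartingale remains one in any smaller filtration to which
it is adapted. Hence
\begin{equation*}
Y=D+I,
\end{equation*}
where $D$ is a continuous $\Y_{t}$-adapted process of finite variation, $I$ is a
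continuous $\Y_{t}$-local martingale, and $D_{0}=I_{0}=0$. By L\'{e}vy's theorem
$I$ is a $\Y_{t}$-Brownian motion. We call it the innovation.

\begin{definition}
Let $\Q$ be the space of bounded c\`{a}dl\`{a}g $\F_{t}$-adapted processes of
the form $\xi =\xi_{0}+V+M$, where $M$ is a local martingale, $V$ is adapted,
$V_{0}=M_{0}=0$, and the total variation $\Var(V)_{t}$ of $V$ on $[0,t]$ is
integrable for every $t$.
\end{definition}

For $\xi \in \Q$ the process $M$ is dominated on compact intervals by an
integrable variable, and is therefore a martingale. It follows that the bounded
c\`{a}dl\`{a}g process $\hat{\xi}=\op\xi$ has the decomposition
\begin{equation}
\hat{\xi}=\hat{\xi}_{0}+V^{p}+N,  \label{proj}
\end{equation}
where $N$ is a $\Y_{t}$-martingale and $V^{p}$ is the dual
$\Y_{t}$-predictable projection of $V$. Moreover
$\E\Var(V^{p})_{t}\leq \E\Var(V)_{t}$.

\begin{lemma}
\label{bracket}For $\xi \in \Q$ there are $\R^{m}$-valued processes $c(\xi )$
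and $k(\xi )$, predictable for $(\F_{t})$ and $(\Y_{t})$ respectively, such that
\begin{equation*}
[\xi ,W^{j}]_{t}=\int_{0}^{t}c_{s}^{j}(\xi )\dd s,\qquad
[\hat{\xi},I^{j}]_{t}=\int_{0}^{t}k_{s}^{j}(\xi )\dd s.
\end{equation*}
They are linear in $\xi$, and both $\E\int_{0}^{t}|c_{s}(\xi )|^{2}\dd s$ and
$\E\int_{0}^{t}|k_{s}(\xi )|^{2}\dd s$ are at most
\begin{equation}
\E[\xi_{t}^{2}]+2\Vert \xi \Vert_{\infty}\E\Var(V)_{t}.  \label{bound}
\end{equation}
\end{lemma}

\begin{proof}
The Kunita--Watanabe decomposition of the continuous part $M^{c}$ with respect
to $W$ provides $c(\xi )$, and shows that
$\int_{0}^{t}|c_{s}(\xi )|^{2}\dd s\leq \langle M^{c}\rangle_{t}\leq [\xi ]_{t}$.
Now
\begin{equation*}
[\xi ]_{t}=\xi_{t}^{2}-\xi_{0}^{2}-2\int_{0}^{t}\xi_{s-}\dd V_{s}
-2\int_{0}^{t}\xi_{s-}\dd M_{s}.
\end{equation*}
Stop so that the last integral is a martingale, take expectations, and remove
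the stopping by monotone and bounded convergence. This gives the bound for
$c(\xi )$. The same argument applies to (\ref{proj}) and $I$, and
$\E[\hat{\xi}_{t}^{2}]\leq \E[\xi_{t}^{2}]$.
\end{proof}

The next lemma uses the familiar device of the innovations method, which is to
decompose a projected product in two ways. We multiply by $\exp (iY^{j})$, so
that the product is bounded and no integrability of $D$ is needed.

\begin{lemma}[The projection identity]
\label{identity}Let $\xi \in \Q$ satisfy
$\E\int_{0}^{t}|\xi_{s}H_{s}|\dd s<\infty$ for all $t$. Then
\begin{equation}
\int_{0}^{t}\hat{\xi}_{s}\dd D_{s}
=\int_{0}^{t}\big(\op(\xi H)_{s}+\op c(\xi )_{s}-k_{s}(\xi )\big)\dd s,
\qquad t\geq 0.  \label{id}
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$, put $e_{t}=\exp (iY_{t}^{j})$, and write $c=c(\xi )$, $k=k(\xi )$.
Integration by parts in $(\F_{t})$ shows that $e\xi -\xi_{0}$ is the sum of a
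local martingale and
\begin{equation*}
\int_{0}^{\cdot}e_{s}\dd V_{s}+\int_{0}^{\cdot}e_{s}
\Big(i\xi_{s}H_{s}^{j}+ic_{s}^{j}-\frac{1}{2}\xi_{s}\Big)\dd s.
\end{equation*}
This process has integrable variation on compact intervals, so the real and
imaginary parts of $e\xi$ are in $\Q$. Since $e$ is bounded and
$\Y_{t}$-predictable, (\ref{proj}) shows that the predictable finite variation
part of $\op(e\xi )=e\hat{\xi}$ is
\begin{equation*}
\int_{0}^{\cdot}e_{s}\dd V_{s}^{p}+\int_{0}^{\cdot}e_{s}
\Big(i\,\op(\xi H^{j})_{s}+i\,\op c_{s}^{j}-\frac{1}{2}\hat{\xi}_{s}\Big)\dd s.
\end{equation*}
Integration by parts in $(\Y_{t})$, with $Y=D+I$, gives for the same part
\begin{equation*}
\int_{0}^{\cdot}e_{s}\dd V_{s}^{p}+i\int_{0}^{\cdot}e_{s}\hat{\xi}_{s}\dd D_{s}^{j}
+\int_{0}^{\cdot}e_{s}\Big(ik_{s}^{j}-\frac{1}{2}\hat{\xi}_{s}\Big)\dd s.
\end{equation*}
The canonical decomposition of a special semimartingale is unique. We equate the
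two expressions and integrate $(ie)^{-1}$ against both.
\end{proof}

A \emph{reducing sequence} is a sequence of $\F_{t}$-stopping times
$\tau_{n}\uparrow \infty$ with
$\E\int_{0}^{t\wedge \tau_{n}}|H_{s}|\dd s<\infty$ for all $n$ and $t$. By
(\ref{L1}), the times at which $\int_{0}^{t}|H_{s}|\dd s$ reaches $n$ form one.

\begin{proposition}
\label{limit}There is a $\Y_{t}$-predictable process $\hat{h}$ with locally
integrable paths such that $D_{t}=\int_{0}^{t}\hat{h}_{s}\dd s$. For every
$\xi \in \Q$ and every reducing sequence,
\begin{equation}
\op\big(\xi H1_{[0,\tau_{n})}\big)\longrightarrow
\hat{\xi}\hat{h}+k(\xi )-\op c(\xi )\quad \text{locally.}  \label{conv}
\end{equation}
\end{proposition}

\begin{proof}
The process
\begin{equation*}
\eta^{n}=\xi 1_{[\tau_{n},\infty )}=(\xi -\xi_{\cdot \wedge \tau_{n}})
+\xi_{\tau_{n}}1_{[\tau_{n},\infty )}
\end{equation*}
is in $\Q$, with a finite variation part whose expected variation on $[0,t]$ is
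at most
\begin{equation*}
\E\big[\Var(V)_{t}-\Var(V)_{t\wedge \tau_{n}}\big]
+\Vert \xi \Vert_{\infty}\PP(\tau_{n}\leq t).
\end{equation*}
This tends to zero, and so does $\E[(\eta_{t}^{n})^{2}]$. By Lemma
\ref{bracket} and Jensen's inequality,
\begin{equation}
\op c(\eta^{n})\rightarrow 0,\quad k(\eta^{n})\rightarrow 0\qquad
\text{in }L^{2}([0,t]\times \Omega ).  \label{err1}
\end{equation}
For $s\leq t$ we have
$|\hat{\eta}_{s}^{n}|\leq \Vert \xi \Vert_{\infty}\PP(\tau_{n}\leq t\mid \Y_{s})$,
so Doob's inequality gives
\begin{equation}
\sup_{s\leq t}|\hat{\eta}_{s}^{n}|\rightarrow 0\quad \text{in probability.}
\label{err2}
\end{equation}

Lemma \ref{identity} applies to $\xi -\eta^{n}=\xi 1_{[0,\tau_{n})}$. Take first
$\xi =1$. Then (\ref{id}) shows that the measure
$(1-\hat{\eta}_{s}^{n})\dd D_{s}$ is absolutely continuous. Hence $D$ is
absolutely continuous on $[0,t]$ on the event
$\{\sup_{s\leq t}|\hat{\eta}_{s}^{n}|\leq 1/2\}$, whose probability tends to
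one. We take for $\hat{h}_{s}$ the limit of $n(D_{s}-D_{(s-1/n)^{+}})$ where it
exists in $\R^{m}$, and zero elsewhere.

For general $\xi$, identity (\ref{id}) now reads
\begin{equation*}
\op\big(\xi H1_{[0,\tau_{n})}\big)=(\hat{\xi}-\hat{\eta}^{n})\hat{h}
+k(\xi -\eta^{n})-\op c(\xi -\eta^{n})\quad \text{a.e.},
\end{equation*}
and (\ref{conv}) follows from (\ref{err1}) and (\ref{err2}).
\end{proof}

\begin{corollary}
\label{star}Let $\varphi \in \D$.

\begin{description}
\item[i.] The local limit
\begin{equation}
\pi^{\ast}(\varphi h):=\lim_{n\rightarrow \infty}
\op\big(\varphi (\bar{X})H1_{[0,\tau_{n})}\big)  \label{defstar}
\end{equation}
exists and is the same for all reducing sequences. In particular
$\pi^{\ast}(h)=\hat{h}$.

\item[ii.] We have $\pi^{\ast}(\varphi h)=\pi(\varphi h)$ a.e.\ on the set where
$\pi(|\varphi h|)<\infty$.

\item[iii.] The process
$N_{t}^{\varphi}=\pi_{t}(\varphi )-\pi_{0}(\varphi )-\int_{0}^{t}\pi_{s}(A\varphi )\dd s$
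is a locally bounded $\Y_{t}$-local martingale, and
$[N^{\varphi},I^{j}]_{t}=\int_{0}^{t}K_{s}^{j}(\varphi )\dd s$ with
\begin{equation}
K(\varphi )=\pi^{\ast}(\varphi h)-\pi(\varphi )\pi^{\ast}(h)+\pi(B\varphi ).
\label{gain}
\end{equation}
The paths of $|K(\varphi )|^{2}$ and $\pi(|B\varphi |^{2})$ are a.s.\ locally
integrable.
\end{description}
\end{corollary}

\begin{proof}
Let $\sigma_{l}$ be the first time that $\int_{0}^{t}\pi_{s}(|A\varphi |)\dd s$
reaches $l$. These are $\Y_{t}$-stopping times increasing to infinity, and
$\E\int_{0}^{\sigma_{l}}|A\varphi (\bar{X}_{s})|\dd s\leq l$. Thus
$\xi =\varphi (\bar{X}_{\cdot \wedge \sigma_{l}})$ is in $\Q$, with
$c(\xi )=B\varphi (\bar{X})1_{[0,\sigma_{l}]}$ a.e. Multiplication by
$1_{[0,\sigma_{l}]}$ commutes with the optional projection. On
$[0,\sigma_{l}]$, therefore, $\hat{\xi}=\pi(\varphi )$,
$\op c(\xi )=\pi(B\varphi )$ a.e., and the projections in (\ref{conv}) and
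(\ref{defstar}) agree. On the same interval the martingale $N$ of (\ref{proj})
equals $N^{\varphi}$, which is bounded there by
$2\Vert \varphi \Vert_{\infty}+l$. Parts i and iii follow from Proposition
\ref{limit} and Lemma \ref{bracket} on letting $l\rightarrow \infty$.

For fixed $t$, conditional dominated convergence shows that
$\E[\varphi (\bar{X}_{t})H_{t}1_{\{t<\tau_{n}\}}\mid \Y_{t}]$ tends to
$\pi_{t}(\varphi h)$ a.s.\ on $\{\pi_{t}(|\varphi h|)<\infty \}$. Fubini's
theorem gives ii.
\end{proof}

The limit (\ref{conv}) is always finite. This forces (\ref{first}) to hold when
the sign of $H$ can be followed by a process in $\Q$. A related criterion, in
which the sign is one of finitely many observable processes, is given in
\cite[Remark 3.7]{kr}.

\begin{corollary}
\label{sign}Suppose that
$|H|\leq \gamma^{0}+\sum_{j=1}^{m}\gamma^{j}\xi^{j}H^{j}$, where the $\xi^{j}$
are in $\Q$ and the $\gamma^{j}$ are real-valued $\Y_{t}$-optional processes.
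Then (\ref{first}) holds.
\end{corollary}

\begin{proof}
Multiplying by $1_{[0,\tau_{n})}$ and projecting, we find
\begin{equation*}
\op\big(|H|1_{[0,\tau_{n})}\big)\leq |\gamma^{0}|
+\sum_{j=1}^{m}\gamma^{j}\,\op\big(\xi^{j}H^{j}1_{[0,\tau_{n})}\big)
\quad \text{a.e.}
\end{equation*}
The left side increases to $\pi(|h|)$. By (\ref{conv}), the right side has a
finite limit a.e.\ along a subsequence.
\end{proof}

We next show that finite energy passes from $H$ to $\hat{h}$ path by path. Under
(\ref{path}) the conclusion is known \cite[Section 3]{kr}; we need it on random
intervals and without that hypothesis. The lower bound on $\hat{\xi}$ in the
proof is the usual one for an Az\'{e}ma supermartingale; see \cite{jeulin}.

\begin{proposition}
\label{energy}Let $S$ be a $\Y_{t}$-stopping time. Almost surely, for all finite
$t\geq S$,
\begin{equation*}
\int_{S}^{t}|H_{s}|^{2}\dd s<\infty \quad \Longrightarrow \quad
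\int_{S}^{t}|\hat{h}_{s}|^{2}\dd s<\infty .
\end{equation*}
In particular, if $H$ has finite energy to the right, then so has $\hat{h}$.
\end{proposition}

\begin{proof}
Fix $n$ and let $\tau =\inf \{t\geq S:\int_{S}^{t}|H_{s}|^{2}\dd s>n\}$. By
monotone convergence $\int_{S}^{\tau}|H_{s}|^{2}\dd s\leq n$. The process
$\xi =1_{[S,\tau )}$ is in $\Q$ and $c(\xi )=0$, so Lemma \ref{identity} gives
\begin{equation*}
\hat{\xi}\hat{h}=\op(\xi H)-k(\xi )\quad \text{a.e.}
\end{equation*}
Both terms on the right are in $L^{2}([0,t]\times \Omega )$ for every $t$. Let
$R=\inf \{t\geq S:\hat{\xi}_{t}<\varepsilon \}$. By right-continuity and the
definition of the optional projection,
\begin{equation*}
\PP(R<\tau )=\E[\xi_{R};R<\infty ]=\E[\hat{\xi}_{R};R<\infty ]\leq \varepsilon .
\end{equation*}
As $\varepsilon >0$ is arbitrary, $\hat{\xi}$ is a.s.\ bounded away from zero on
$[S,\tau )$. Hence, almost surely, $\hat{h}$ is square integrable on every
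bounded part of $[S,\tau )$. Finally $\int_{S}^{t}|H_{s}|^{2}\dd s\leq n$
implies $t\leq \tau$, and $n$ is an arbitrary integer.
\end{proof}

The definition (\ref{defstar}) refers to the past of the signal. In the Markov
case the limit can be computed from $\pi$ and the transition function alone, so
the filtering equation remains an equation for $\pi$. The proof adapts Meyer's
method of approximate Laplacians; see \cite{dm}.

\begin{proposition}
\label{closed}Suppose that $\bar{X}$ is Markov with respect to $(\F_{t})$, with
Borel transition function $(P_{\varepsilon})$. For $\varphi \in \D$ define the
bounded functions
\begin{equation*}
\Gamma_{\varepsilon}^{j}\varphi (x,y)=\frac{1}{\varepsilon}\int
\varphi (x^{\prime},y^{\prime})\sin (y_{j}^{\prime}-y_{j})\,
P_{\varepsilon}\big((x,y),\mathrm{d}(x^{\prime},y^{\prime})\big).
\end{equation*}
Then $\pi(\Gamma_{\varepsilon}^{j}\varphi )\rightarrow
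\pi^{\ast}(\varphi h^{j})+\pi(B^{j}\varphi )$ locally as
$\varepsilon \downarrow 0$.
\end{proposition}

\begin{proof}
Let $e=\exp (iY^{j})$ and $G=e\,\pi(\varphi )$. By Corollary \ref{star} and
integration by parts, $G-\int_{0}^{\cdot}v_{s}\dd s$ is a $\Y_{t}$-local
martingale, where
\begin{equation*}
v=e\Big(\pi(A\varphi )-\frac{1}{2}\pi(\varphi )
+i\pi^{\ast}(\varphi h^{j})+i\pi(B^{j}\varphi )\Big).
\end{equation*}
Put $v^{\varepsilon}=\varepsilon^{-1}\,\op(G_{\cdot +\varepsilon}-G)$. The Markov
property gives
$\pi(\Gamma_{\varepsilon}^{j}\varphi )=\mathrm{Im}(v^{\varepsilon}/e)$ a.e., so
it suffices to prove that $v^{\varepsilon}\rightarrow v$ locally.

Let $\sigma_{l}$ be the time at which $\int_{0}^{t}(1+|v_{s}|)\dd s$ equals $l$,
and put $w=v1_{[0,\sigma_{l+1}]}$. The local martingale above is bounded when
stopped at $\sigma_{l+1}$. Replacing $G_{s+\varepsilon}$ by
$G_{(s+\varepsilon )\wedge \sigma_{l+1}}$ changes it by at most
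$2\Vert \varphi \Vert_{\infty}1_{\{\sigma_{l+1}<s+\varepsilon \}}$. Therefore
\begin{align*}
\E\int_{0}^{\sigma_{l}}|v_{s}^{\varepsilon}-v_{s}|\dd s\leq {}&
\E\int_{0}^{\infty}\Big|\frac{1}{\varepsilon}\int_{s}^{s+\varepsilon}w_{u}\dd u
-w_{s}\Big|\dd s \\
& +2\Vert \varphi \Vert_{\infty}\PP(\sigma_{l+1}-\sigma_{l}<\varepsilon ).
\end{align*}
The first term tends to zero by continuity of translations in $L^{1}$ and the
bound $\int_{0}^{\infty}|w_{s}|\dd s\leq l+1$. The second tends to zero because
$\sigma_{l}<\sigma_{l+1}$. Since $\sigma_{l}\uparrow \infty$, the result follows.
\end{proof}

\section{Three Particular Cases\label{cases}}

The first two cases are those of \cite{ccc}, with the moment assumptions
removed. The third shows why $\pi^{\ast}$ is needed. In all three the paths of
$H$ are locally bounded, so (\ref{path}) holds and the question is whether
(\ref{first}) does.

\subsection{Jump-diffusion signals with heavy tails}

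Let $X$ be a c\`{a}dl\`{a}g solution in $\R^{d}$ of
\begin{equation}
\mathrm{d}X_{t}=f(X_{t-})\dd t+\sigma (X_{t-})\dd W_{t}^{\prime}
+\bar{\sigma}(X_{t-})\dd W_{t}+\tilde{\sigma}(X_{t-})\dd L_{t},  \label{sde}
\end{equation}
with Borel coefficients of at most linear growth. Here $(W^{\prime},W,L)$ is an
$\F_{t}$-L\'{e}vy process, $(W^{\prime},W)$ is a standard Brownian motion, and
$L$ has no Gaussian part. The law of $X_{0}$ and the L\'{e}vy measure of $L$ are
arbitrary, and $h=h(x)$ is locally bounded. In \cite{ccc}, by comparison,
$X_{0}$ and $L$ are square integrable, $\bar{\sigma}$ is bounded and $h$ has
linear growth.

Let $\mathcal{C}$ be the class of bounded $\varphi \in C^{2}(\R^{d})$ for which
$(1+|x|)|\nabla \varphi |$ and $(1+|x|)^{2}|\nabla^{2}\varphi |$ are bounded. For
such $\varphi$ the function $A\varphi$ given by It\^{o}'s formula is bounded. To
check the jump term, choose $\delta >0$ with
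$\delta |\tilde{\sigma}(x)|\leq (1+|x|)/2$ for all $x$, and compensate the jumps
$z$ of $L$ with $|z|\leq \delta$. Their Taylor remainders are at most a constant
times $|z|^{2}$, and the other jumps arrive at a finite rate. Thus
$\mathcal{C}\subset \D$, with $B\varphi =\bar{\sigma}^{\top}\nabla \varphi$, and
$\varphi (X)\in \Q$ for $\varphi \in \mathcal{C}$.

\begin{proposition}
\label{heavy}For the model (\ref{sde}), condition (\ref{first}) holds in each of
the following cases:

\begin{description}
\item[i.] each component of $h$ is bounded above or bounded below;

\item[ii.] $d=1$ and each component of $h$ keeps one sign near $+\infty$ and one
sign near $-\infty$, as a polynomial does;

\item[iii.] $h(x)=Cx$ with an injective matrix $C$;

\item[iv.] $h(x)=Cx$ and $f(x)=Fx$ with arbitrary matrices $C$ and $F$, and
$\sigma ,\bar{\sigma},\tilde{\sigma}$ are constant.
\end{description}
\end{proposition}

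\begin{proof}
Put $\chi (u)=u/\sqrt{1+|u|^{2}}$, so that $|u|\leq 1+\chi (u)^{\top}u$. In the
first three cases there are $\varphi_{j}\in \mathcal{C}$ for which
$|h|-\sum_{j}\varphi_{j}h^{j}$ is bounded above. We take $\varphi_{j}=\pm 1$ in
case i, smooth functions equal to the appropriate signs near $\pm \infty$ in
case ii, and the components of $\chi (Cx)$ in case iii. Corollary \ref{sign}
then applies.

In case iv it suffices to show that $\xi =\chi (w^{\top}X)$ is in $\Q$ for each
row $w^{\top}$ of $C$. Let $J$ be the compound Poisson process formed by the
jumps of $\tilde{\sigma}L$ of size greater than one. Write
$X=X^{\prime}+X^{\prime \prime}$, where
$\mathrm{d}X^{\prime \prime}=FX^{\prime \prime}\dd t+\mathrm{d}J$ and
$X_{0}^{\prime \prime}=X_{0}$. The process $X^{\prime}$ starts at zero and
solves a linear equation driven by a L\'{e}vy process with bounded jumps, so its
second moments are locally bounded. Since $\chi \in C_{b}^{2}(\R)$, It\^{o}'s
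formula gives
\begin{equation*}
\xi_{t}=\xi_{0}+V_{t}+\int_{0}^{t}a_{s}\dd s+M_{t},\qquad
V_{t}=\int_{0}^{t}\chi^{\prime}(w^{\top}X_{s})\,w^{\top}FX_{s}^{\prime \prime}\dd s,
\end{equation*}
where $|a|$ is at most a constant times $1+|X^{\prime}|$ and $M$ is a square
integrable martingale. As $\xi$ is bounded, this identity shows that
$\sup_{s\leq t}|V_{s}|\in L^{2}$.

Between jumps of $J$, the function $s\mapsto w^{\top}FX_{s}^{\prime \prime}$
solves the scalar linear differential equation of order $d$ given by the
characteristic polynomial of $F$. A nonzero solution of this equation has at
most $n_{t}$ zeros in $[0,t]$, with $n_{t}$ depending only on $F$ and $t$.
Otherwise, by compactness and Rolle's theorem, a sequence of normalised
solutions would converge to a nonzero solution with a zero of order $d$. Let
$\ell_{t}$ be the number of jumps of $J$ in $[0,t]$. Since $\chi^{\prime}>0$, we
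can divide $[0,t]$ into at most $(n_{t}+1)(\ell_{t}+1)$ intervals on which $V$
is monotone. Thus
\begin{equation*}
\Var(V)_{t}\leq 2(n_{t}+1)(\ell_{t}+1)\sup_{s\leq t}|V_{s}|,
\end{equation*}
which is integrable by the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
Case iv includes $\alpha$-stable noise with $\alpha \leq 1$, for which
$\E|H_{t}|$ can be infinite for all $t>0$. Case ii includes $X=W^{\prime}+W$
with $h(x)=-x^{3}$. Here $Z$ is not a martingale: if it were, Girsanov's theorem
would give a solution of
$\mathrm{d}X=X^{3}\dd t+\sqrt{2}\dd \beta$, with $\beta$ a Brownian motion, on
every finite interval, contrary to Feller's test for explosion.
\end{remark}

\subsection{Change detection with an arbitrary prior}

Let $m=1$ and $H_{t}=(b_{0}+b_{1}1_{\{t\geq T\}})Y_{t}$, where $b_{0}$ is a
constant, the size $b_{1}$ of the change is $\F_{0}$-measurable, and $T$ is an
$\F_{t}$-stopping time. The signal is $X_{t}=(b_{1},1_{\{t\geq T\}})$. In
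\cite{ccc}, $b_{1}$ and $T$ are independent and
$\E\exp (\lambda b_{1}^{2})<\infty$ for every $\lambda$. We need neither
assumption. The process $\xi_{t}=\mathrm{sgn}(b_{0}+b_{1}1_{\{t\geq T\}})$ is
constant apart from at most one jump, so it belongs to $\Q$. Since
$|H|=\mathrm{sgn}(Y)\,\xi H$, Corollary \ref{sign} gives (\ref{first}).

\subsection{A sensor with no conditional mean}

In the example of \cite[Example 3.6]{kr}, condition (\ref{first}) fails through
feedback from the noise. In the following one the signal is a Markov chain
independent of $W$. Moreover the principal value of $\pi_{t}(h)$ exists, and is
not the drift of $Y$.

Let $\eta$ be a stationary irreducible Markov chain on $\{2,-1\}$ with invariant
probabilities $q_{2}=1/3$ and $q_{-1}=2/3$, so that $\E\eta_{t}=0$. Let
$\PP(\nu =n)=2^{-n}$ for $n\geq 1$, with $\nu$, $\eta$ and the scalar Brownian
motion $W$ independent. For speeds $\lambda_{n}$ to be chosen, put
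\begin{equation*}
X_{t}=(\nu ,\eta_{\lambda_{\nu}t}),\qquad h(n,j)=2^{n}j,
\end{equation*}
and let $(\F_{t})$ be the augmented filtration of $(X,W)$. The classical
Kallianpur--Striebel formula \cite{ks} applies. Under
$\tilde{\PP}=Z_{t}\cdot \PP$ the process $Y$ is a Brownian motion on $[0,t]$
independent of $(\nu ,\eta )$, and
$\pi_{t}(X_{t}=(n,j))=2^{-n}r_{t}^{n}(j)/\zeta_{t}$. Here
$\zeta_{t}\in (0,\infty )$ is the normalising constant and
\begin{equation*}
r_{t}^{n}(j)=\tilde{\E}\Big[1_{\{\eta_{\lambda_{n}t}=j\}}
\exp \Big(2^{n}\int_{0}^{t}\eta_{\lambda_{n}s}\dd Y_{s}
-\frac{4^{n}}{2}\int_{0}^{t}\eta_{\lambda_{n}s}^{2}\dd s\Big)\,\Big|\,\Y_{t}\Big].
\end{equation*}
This variable has mean $q_{j}$ under $\tilde{\PP}$. Computing its second moment
with an independent copy $\eta^{\prime}$ of $\eta$, we obtain
\begin{equation*}
\tilde{\E}\big[(r_{t}^{n}(j)-q_{j})^{2}\big]\leq
\E\Big|\exp \Big(4^{n}\int_{0}^{t}\eta_{\lambda_{n}s}
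\eta_{\lambda_{n}s}^{\prime}\dd s\Big)-1\Big|.
\end{equation*}
Fix $n$. For $t\leq n$ the integral is bounded by $4n$, and by the ergodic
theorem it tends to zero a.s., uniformly in $t\leq n$, as
$\lambda_{n}\rightarrow \infty$. Choose $\lambda_{n}$ so that the right side is
at most $4^{-n}$ for all $t\leq n$. Then
$\sum_{n}|r_{t}^{n}(j)-q_{j}|<\infty$ a.s.\ for each $t$. Consequently
\begin{equation*}
\pi_{t}(|h|)=\frac{1}{\zeta_{t}}\sum_{n}\big(2r_{t}^{n}(2)+r_{t}^{n}(-1)\big)
=\infty \quad \text{a.s.}
\end{equation*}
With the reducing sequence $\tau_{l}=\infty$ on $\{\nu \leq l\}$ and
$\tau_{l}=0$ elsewhere, we find
\begin{equation*}
\pi_{t}^{\ast}(h)=\frac{1}{\zeta_{t}}\sum_{n}\big(2r_{t}^{n}(2)-r_{t}^{n}(-1)\big)
\quad \text{a.e.},
\end{equation*}
and this series converges because $2q_{2}=q_{-1}$. On the other hand, for
$2^{l}\leq R<2^{l+1}$ the set $\{|h|\leq R\}$ consists of the states $(n,j)$
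with $n<l$ together with the state $(l,-1)$. Hence
\begin{equation*}
\lim_{R\rightarrow \infty}\pi_{t}\big(h1_{\{|h|\leq R\}}\big)
=\pi_{t}^{\ast}(h)-\frac{2}{3\zeta_{t}}\quad \text{a.e.}
\end{equation*}
An innovation formed with this principal value would not be a local martingale.

\section{A Local Change of Probability Measure}

We return to the general framework. There need not be an equivalent measure
under which $Y$ is a Brownian motion, so we change the measure inside the
observation filtration, over one short interval at a time.

We use the following fact. If $\theta$ is $\Y_{t}$-predictable, there is a Borel
function $\Theta$ such that, almost surely,
\begin{equation}
\theta_{t}=\Theta (t,Y_{\cdot \wedge t})\quad \text{for all }t>0.  \label{func}
\end{equation}
By a monotone class argument it suffices to check this for
$\theta =1_{E}1_{(u,\infty )}$ with $E\in \Y_{u}$. That process is the limit of
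$1_{E}1_{(u+1/n,\infty )}$, and $E$ differs by a null set from an event
determined by $Y_{\cdot \wedge (u+1/n)}$. We denote by $b$ the function in
(\ref{func}) that corresponds to $\hat{h}$.

When $\hat{h}$ has a.s.\ finite energy on compact intervals, the next result is
the classical representation theorem \cite{fkk,ls}. The one-sided hypothesis is
of the kind used by Delbaen and Schachermayer \cite{ds} to exclude immediate
arbitrage, and the exponential test variables in Step 2 are those of
\cite{bc,ccc}.

\begin{proposition}
\label{rep}Suppose that $\hat{h}$ has finite energy to the right. Then every
$\Phi \in L^{2}(\Y)$ can be written as
\begin{equation}
\Phi =\E\Phi +\int_{0}^{\infty}\psi_{s}^{\top}\dd I_{s},  \label{prp}
\end{equation}
where $\psi$ is $\Y_{t}$-predictable and
$\E\int_{0}^{\infty}|\psi_{s}|^{2}\dd s<\infty$. In particular
$\Y_{t}=\sigma (Y_{s},\ s\leq t)\vee \mathcal{N}$ for all $t$, and $\Y_{0}$ is
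trivial.
\end{proposition}

\begin{proof}
The complex random variables of the form (\ref{prp}) make up a closed subspace
$\mathcal{H}$ of $L^{2}(\Y)$. For a $\Y_{t}$-stopping time $S$ with values in
$[0,\infty ]$ put
\begin{equation*}
\G(S)=\sigma (S,Y_{\cdot \wedge S})\vee \mathcal{N}\subset \Y_{S},
\end{equation*}
and call $S$ \emph{good} if $L^{2}(\G(S))\subset \mathcal{H}$. The time $0$ is
good, and we have to show that $\infty$ is good.

\emph{Step 1: increasing limits.} Let $U>0$ be a stopping time. By (\ref{func}),
$\theta_{t\wedge U}$ is $\G(U)$-measurable for every predictable $\theta$ and
every $t>0$. Taking $\theta_{t}=S\wedge t$ shows that $\G(S)\subset \G(U)$
whenever $S\leq U$. Now let $S_{n}>0$ be good times increasing to $S$. The
$\sigma$-fields $\G(S_{n})$ increase, and they generate $\G(S)$ because $Y$ is
continuous. By martingale convergence, $S$ is good.

\emph{Step 2: one interval.} Let $S$ be good and put
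\begin{equation*}
U=U(S)=\inf \Big\{t\geq S:\int_{S}^{t}(1+|\hat{h}_{s}|^{2})\dd s\geq 1\Big\},
\end{equation*}
with $U=\infty$ on $\{S=\infty \}$. On $\{S<\infty \}$ we have $U\leq S+1$, and
the integral over $[S,U]$ is at most one by monotone convergence. The
hypothesis, applied at $U$, shows that the integral remains finite a little
beyond $U$, and so is continuous at $U$. Consequently
\begin{equation}
\int_{S}^{U}(1+|\hat{h}_{s}|^{2})\dd s=1\quad \text{and}\quad U>S\qquad
\text{a.s. on }\{S<\infty \}.  \label{exact}
\end{equation}
We show that $U$ is good. Put
\begin{equation*}
\theta =\hat{h}1_{(S,U]},\qquad
\beta_{t}=\int_{0}^{t}1_{\{s>S\}}(\mathrm{d}I_{s}+\theta_{s}\dd s),\qquad
Y^{\prime}=Y_{\cdot \wedge S}+\beta ,
\end{equation*}
and $\mathcal{K}=\G(S)\vee \sigma (\beta )$. The processes $Y^{\prime}$ and $Y$
agree up to time $U$. By (\ref{exact}), $U$ is therefore the first time that
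$\int_{S}^{t}(1+|b(s,Y_{\cdot \wedge s}^{\prime})|^{2})\dd s$ reaches one. So
$U$ and $Y_{\cdot \wedge U}=Y_{\cdot \wedge U}^{\prime}$ are
$\mathcal{K}$-measurable; that is,
\begin{equation}
\G(U)\subset \mathcal{K}.  \label{incl}
\end{equation}

For a deterministic $\R^{m}$-valued step function $r$ of compact support, define
\begin{align*}
\Lambda_{t}& =\exp \Big(-\int_{0}^{t}\theta_{s}^{\top}\dd I_{s}
-\frac{1}{2}\int_{0}^{t}|\theta_{s}|^{2}\dd s\Big), \\
\varepsilon_{t}& =\exp \Big(i\int_{0}^{t}r_{s}^{\top}\dd \beta_{s}
+\frac{1}{2}\int_{0}^{t}1_{\{s>S\}}|r_{s}|^{2}\dd s\Big).
\end{align*}
The process $\varepsilon$ is bounded. Since
$\int_{0}^{\infty}|\theta_{s}|^{2}\dd s\leq 1$, we have
$\sup_{t}\Lambda_{t}\in L^{2}$ and $\Lambda_{\infty}>0$. By Step 1,
$\Lambda_{\infty}=\lim_{t}\Lambda_{t\wedge U}$ is $\G(U)$-measurable. If
$\Phi_{0}$ is bounded and $\G(S)$-measurable, It\^{o}'s formula for
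$\Lambda \varepsilon$ gives
\begin{equation*}
\Phi_{0}\Lambda_{\infty}\varepsilon_{\infty}=\Phi_{0}
+\int_{0}^{\infty}\Phi_{0}1_{\{s>S\}}\Lambda_{s}\varepsilon_{s}
(ir_{s}-\theta_{s})^{\top}\dd I_{s}.
\end{equation*}
The integrand is predictable and square integrable, and
$\Phi_{0}\in \mathcal{H}$ because $S$ is good. Hence the left side is in
$\mathcal{H}$. The factor $\exp (\frac{1}{2}\int_{S}^{\infty}|r_{s}|^{2}\dd s)$
can be absorbed into $\Phi_{0}$. Thus every $R\in L^{2}(\Y)$ orthogonal to
$\mathcal{H}$ satisfies
\begin{equation*}
\E\Big[\bar{R}\Lambda_{\infty}\Phi_{0}
\exp \Big(i\int_{0}^{\infty}r_{s}^{\top}\dd \beta_{s}\Big)\Big]=0
\end{equation*}
for all such $\Phi_{0}$ and $r$. Uniqueness of Fourier transforms and a monotone
class argument give $\E[\bar{R}\Lambda_{\infty}\mid \mathcal{K}]=0$. By
(\ref{incl}) we may condition on $\G(U)$, and on dividing by $\Lambda_{\infty}$
we get $\E[\bar{R}\mid \G(U)]=0$. So $L^{2}(\G(U))$ is orthogonal to
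$\mathcal{H}^{\perp}$, and $U$ is good.

\emph{Step 3: exhaustion.} For countable ordinals define $S_{0}=0$,
$S_{\alpha +1}=U(S_{\alpha})$, and
$S_{\alpha}=\sup_{\alpha^{\prime}<\alpha}S_{\alpha^{\prime}}$ when $\alpha$ is a
limit. By Steps 1 and 2, each $S_{\alpha}$ is a good stopping time. By
(\ref{exact}), $\E\exp (-S_{\alpha +1})<\E\exp (-S_{\alpha})$ unless
$S_{\alpha}=\infty$ a.s. There is no strictly decreasing family of real numbers
indexed by all the countable ordinals. Hence $S_{\alpha}=\infty$ a.s.\ for some
$\alpha$, which proves (\ref{prp}).

If $\Phi$ is $\Y_{t}$-measurable, the integral in (\ref{prp}) may be stopped at
$t$. The last assertion follows at once for $t=0$, and from (\ref{func}) for
$t>0$.
\end{proof}

\section{The Unnormalised Conditional Distribution}

The usual definition of the unnormalised distribution requires $Z$ to be a
martingale. We use instead the likelihood of the observation alone. Given the
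decomposition $Y=\int_{0}^{\cdot}\hat{h}_{s}\dd s+I$, the following equivalence
and formula are classical \cite[Chapter 7]{ls}; we include the short proof. Let
$\mathbb{W}_{t}$ be Wiener measure on $C([0,t];\R^{m})$.

\begin{proposition}
\label{density}The following are equivalent, and both follow from (\ref{path}):

\begin{description}
\item[i.] $\int_{0}^{t}|\hat{h}_{s}|^{2}\dd s<\infty$ a.s.\ for every $t$;

\item[ii.] for every $t$, the law of $Y$ on $[0,t]$ is absolutely continuous
with respect to $\mathbb{W}_{t}$.
\end{description}

\noindent When they hold, the density in ii, evaluated at $Y$, is $\PP$-a.s.\
equal to
\begin{equation}
\zeta_{t}=\exp \Big(\int_{0}^{t}\hat{h}_{s}^{\top}\dd Y_{s}
-\frac{1}{2}\int_{0}^{t}|\hat{h}_{s}|^{2}\dd s\Big).  \label{zeta}
\end{equation}
\end{proposition}

\begin{proof}
Proposition \ref{energy} with $S=0$ shows that (\ref{path}) implies i.

Assume i, and let $U_{n}$ be the time at which
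$\int_{0}^{\cdot}(1+|\hat{h}_{s}|^{2})\dd s$ equals $n$. By Girsanov's theorem,
$Y^{n}=I+\int_{0}^{\cdot \wedge U_{n}}\hat{h}_{s}\dd s$ is a Brownian motion
under $\zeta_{U_{n}}^{-1}\cdot \PP$. Fix $t>0$, and let $E_{n}$ be the set of
paths $y$ with $\int_{0}^{t}(1+|b(s,y_{\cdot \wedge s})|^{2})\dd s<n$. Since
$Y^{n}=Y$ on $[0,U_{n}]$, the events $\{U_{n}>t\}$, $\{Y\in E_{n}\}$ and
$\{Y^{n}\in E_{n}\}$ coincide a.s. For nonnegative Borel $f$ on
$C([0,t];\R^{m})$ it follows that
\begin{equation*}
\E\big[\zeta_{t}^{-1}f(Y);Y\in E_{n}\big]=\int_{E_{n}}f\dd \mathbb{W}_{t}.
\end{equation*}
By (\ref{func}), $\zeta_{t}=z(Y)$ for a positive Borel function $z$. Replace $f$
by $fz$ and let $n\rightarrow \infty$. As $Y\in E=\bigcup_{n}E_{n}$ a.s., the
law of $Y$ has density $z1_{E}$. This proves ii and the formula.

Assume ii. On Wiener space the density process has the form
$z_{s}=1+\int_{0}^{s}\psi_{u}^{\top}\dd y_{u}$. It is continuous, and under the
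law of $Y$ it does not vanish. By Girsanov's theorem for absolutely continuous
measures \cite[Theorem III.3.11]{js}, the drift of $Y$ in its own filtration is
$(\psi /z)(Y)$. This process has finite energy on compact intervals, and it
equals $\hat{h}$ a.e.\ by uniqueness of the decomposition.
\end{proof}

\begin{definition}
\label{rho}Under the conditions of Proposition \ref{density}, the
\emph{unnormalised conditional distribution} is $\rho_{t}=\zeta_{t}\pi_{t}$. For
$\varphi \in \D$ we put
$\rho_{t}^{\ast}(\varphi h)=\zeta_{t}\pi_{t}^{\ast}(\varphi h)$.
\end{definition}

\begin{corollary}[Kallianpur--Striebel formula]
\label{KSformula}Under the conditions of Proposition \ref{density}, for bounded
Borel $\varphi$ the variable $\rho_{t}(\varphi )$ is the
$\mathbb{W}_{t}$-density of the measure
$E\mapsto \E[\varphi (\bar{X}_{t});Y|_{[0,t]}\in E]$, evaluated at $Y$. If
(\ref{path}) holds and $Z$ is a martingale, then, with
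$\tilde{\PP}=Z_{t}\cdot \PP$,
\begin{equation*}
\rho_{t}(\varphi )=\tilde{\E}\big[Z_{t}^{-1}\varphi (\bar{X}_{t})\mid \Y_{t}\big]
\quad \text{a.s.}
\end{equation*}
\end{corollary}

\begin{proof}
By Proposition \ref{rep}, $\Y_{t}$ is generated by $Y|_{[0,t]}$ up to null sets.
So $\pi_{t}(\varphi )$ is the density of the stated measure with respect to the
law of $Y$, and the first claim follows from the chain rule. Under $\tilde{\PP}$
the law of $Y|_{[0,t]}$ is $\mathbb{W}_{t}$, so the conditional expectation in
the second claim is the same density.
\end{proof}

\section{The Filtering Equations}

We can now prove the main results. The normalised equation comes first, because
it holds in the greater generality. Stochastic integrals against $Y$ and $I$ are
taken in the filtration $(\Y_{t})$.

\begin{theorem}
\label{thmKS}Assume (\ref{L1}), and suppose that $H$, or more generally
$\pi^{\ast}(h)$, has finite energy to the right. Then for every
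$\varphi \in \D$, almost surely for all $t\geq 0$,
\begin{align}
\pi_{t}(\varphi )={}& \E[\varphi (\bar{X}_{0})]
+\int_{0}^{t}\pi_{s}(A\varphi )\dd s  \notag \\
& +\int_{0}^{t}\big(\pi_{s}^{\ast}(\varphi h)-\pi_{s}(\varphi )\pi_{s}^{\ast}(h)
+\pi_{s}(B\varphi )\big)^{\top}\big(\mathrm{d}Y_{s}-\pi_{s}^{\ast}(h)\dd s\big).
\label{KS}
\end{align}
If (\ref{first}) holds as well, then $\pi^{\ast}$ may be replaced by $\pi$
throughout.
\end{theorem}

\begin{proof}
By Proposition \ref{energy}, $\hat{h}=\pi^{\ast}(h)$ has finite energy to the
right under either hypothesis, so Proposition \ref{rep} applies. Since $\Y_{0}$
is trivial, $\pi_{0}(\varphi )=\E[\varphi (\bar{X}_{0})]$. The local martingale
$N^{\varphi}$ of Corollary \ref{star} is locally bounded, so by (\ref{prp}) and
stopping it equals $\int_{0}^{\cdot}\psi_{s}^{\top}\dd I_{s}$ for a predictable
$\psi$. Taking the bracket with $I$ gives $\psi =K(\varphi )$ a.e. In view of
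(\ref{gain}), this is (\ref{KS}). The last statement is part ii of Corollary
\ref{star}.
\end{proof}

\begin{theorem}
\label{thmZ}Assume (\ref{path}). More generally, assume (\ref{L1}) and that the
law of $Y$ on each finite interval is absolutely continuous with respect to
Wiener measure. Then for every $\varphi \in \D$, $\PP$-almost surely for all
$t\geq 0$,
\begin{equation}
\rho_{t}(\varphi )=\E[\varphi (\bar{X}_{0})]+\int_{0}^{t}\rho_{s}(A\varphi )\dd s
+\int_{0}^{t}\big(\rho_{s}^{\ast}(\varphi h)+\rho_{s}(B\varphi )\big)^{\top}\dd Y_{s}.
\label{Zakai}
\end{equation}
If (\ref{first}) holds as well, then $\rho^{\ast}$ may be replaced by $\rho$.
\end{theorem}

\begin{proof}
By Proposition \ref{density}, $\hat{h}$ has finite energy on compact intervals,
so (\ref{KS}) holds. From (\ref{zeta}) we have
$\mathrm{d}\zeta_{t}=\zeta_{t}\hat{h}_{t}^{\top}\dd Y_{t}$. With
$K=K(\varphi )$, integration by parts gives
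\begin{align*}
\mathrm{d}\big(\zeta_{t}\pi_{t}(\varphi )\big)={}& \zeta_{t}\pi_{t}(A\varphi )\dd t
+\zeta_{t}K_{t}^{\top}(\mathrm{d}Y_{t}-\hat{h}_{t}\dd t)
+\zeta_{t}\pi_{t}(\varphi )\hat{h}_{t}^{\top}\dd Y_{t}
+\zeta_{t}K_{t}^{\top}\hat{h}_{t}\dd t \\
={}& \rho_{t}(A\varphi )\dd t
+\zeta_{t}\big(K_{t}+\pi_{t}(\varphi )\hat{h}_{t}\big)^{\top}\dd Y_{t}.
\end{align*}
All the integrals exist, because $K$ and $\hat{h}$ have locally square
integrable paths and $\zeta$ is continuous. By (\ref{gain}), the last integrand
is the one in (\ref{Zakai}). Part ii of Corollary \ref{star} gives the final
statement.
\end{proof}

\begin{remark}
Under (\ref{mean}) and (\ref{transf}), conditions (\ref{path}) and (\ref{first})
hold, and $Z$ is a martingale by the $Z\log Z$ lemma of \cite{ccc}. By Corollary
\ref{KSformula}, our $\rho$ is then the process considered there, and we recover
the two filtering equations of that paper.

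Absolute continuity cannot be dropped from Theorem \ref{thmZ}. Suppose that
$\zeta \pi$ satisfies (\ref{Zakai}) for $\varphi =\mathbf{1}$, with some
strictly positive continuous adapted $\zeta$. The existence of the stochastic
integral forces $\int_{0}^{t}\zeta_{s}^{2}|\hat{h}_{s}|^{2}\dd s<\infty$, and
Proposition \ref{density} applies.
\end{remark}

The hypothesis of Theorem \ref{thmKS} is not necessary for each individual
model; a deterministic $H$, for instance, can simply be subtracted from $Y$. It
is exact as a condition on the size of the sensor process, in the following
sense.

\begin{theorem}
\label{thmsharp}Let $g:[0,\infty )\rightarrow [0,\infty )$ be Borel and locally
integrable. The following are equivalent:

\begin{description}
\item[i.] for every $t\geq 0$ there is an $\varepsilon >0$ with
$\int_{t}^{t+\varepsilon}g(s)^{2}\dd s<\infty$;

\item[ii.] equation (\ref{KS}) holds for all $\varphi \in \D$ in every model
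such that $|H_{t}|\leq g(t)$ for all $t$.
\end{description}
\end{theorem}

\begin{proof}
Theorem \ref{thmKS} shows that i implies ii. Suppose that i fails at $t_{0}$.
Let $\vartheta$ be an $\F_{0}$-measurable symmetric random sign, and put
\begin{equation*}
X_{t}=(\vartheta ,t),\qquad H_{t}^{1}=\vartheta g(t)1_{\{t>t_{0}\}},\qquad
H^{j}=0\quad (j>1).
\end{equation*}
The function $\varphi (\vartheta ,t)=\vartheta$ is in $\D$, with $A\varphi =0$
and $B\varphi =0$. For $\varepsilon >0$ let
$g_{n}=g1_{\{g\leq n\}}1_{(t_{0},t_{0}+\varepsilon )}$ and
$a_{n}=\int g_{n}^{2}\dd s$. Then $a_{n}\uparrow \infty$, and for large $n$
\begin{equation}
\frac{1}{a_{n}}\int g_{n}\dd Y^{1}=\vartheta +\frac{1}{a_{n}}\int g_{n}\dd W^{1}.
\label{stat}
\end{equation}
The last term has variance $1/a_{n}$. Hence $\vartheta$ is
$\Y_{t_{0}+\varepsilon}$-measurable for every $\varepsilon >0$, and
$\pi_{t_{0}}(\varphi )=\vartheta$. For $t<t_{0}$ we have
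$\pi_{t}(\varphi )=0$, since $\vartheta$ is independent of $W$. But (\ref{KS})
would make $\pi(\varphi )$ a continuous process starting from zero. So ii fails.
\end{proof}

\begin{remark}
The bound $g(t)=(1-t)^{-1/2}1_{\{t<1\}}$ satisfies i, and its mirror image
$(t-1)^{-1/2}1_{\{t>1\}}$ does not. With $H^{1}=\vartheta g$ in the first case,
(\ref{KS}) holds although the law of $Y$ on $[0,1]$ is singular: the statistic
(\ref{stat}), formed over $(0,1)$, tends in probability to $\vartheta =\pm 1$,
whereas under Wiener measure it tends to zero. The second case shows that the
exponent $2$ in Definition \ref{right} cannot be replaced by any smaller one.
\end{remark}

\begin{remark}
Theorems \ref{thmKS} and \ref{thmZ} apply to all the models of Section
\ref{cases}. For the jump-diffusions of Proposition \ref{heavy} and for the
change-detection problem they give the filtering equations in their classical
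form, with no assumption on the initial law, the L\'{e}vy measure or the size of
the change.
\end{remark}

\end{document}
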